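# A Hold-and-Resample Algorithm for Adaptive Objective Selection and the Cost of Keeping Fewer Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*—An optimization problem may come with extra objectives besides the target one. Buzdalov's switch-and-restart algorithm shows that one instance of the underlying optimizer is, up to a constant factor, as good as running all objectives in parallel. This paper asks how far that extends to selectors which react to what the runs show. Time is measured in iterations, bookkeeping is free, and runs are black boxes that cannot be copied or replayed.**

**Fix $m>s\ge1$, and let an instance be restarted whenever its objective changes. An algorithm is presented that turns any selector with $m$ instances and expected running time $T$ into one with $s$ instances and expected running time $O(T^{1+1/s})$. The exponent is optimal already for $m=s+1$, on a family of problems with $O(T^{1+2/s})$ objectives. With only $s+1$ objectives, a lower bound of $\Omega(T^{1+1/(2s+2)})$ holds. If objectives may be switched without restarts, losing one instance can cost exponential time, even with two objectives.**

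## I. Introduction

The simplest way to use $K$ objectives is to optimize all of them in parallel, which keeps $K$ instances of an optimizer in memory. The switch-and-restart algorithm SaRA [1] keeps one. Its expected running time is at most $4K\min_O T_O$, where $T_O$ is the expected time to reach a target optimum by optimizing the objective $O$. Saving memory thus costs only a constant factor.

Both methods follow a schedule fixed in advance. Many practical selectors instead watch the runs and then decide which one to continue. Can they also give up instances at a constant cost?

This paper shows that they cannot: each instance can be worth a polynomial factor. If a selector uses a fixed number of instances and has expected running time $T$, then reducing it to $s$ instances costs a factor of $\Theta(T^{1/s})$ in the worst case over problems with arbitrarily many objectives. Apart from a constant factor, it does not matter how many instances are removed, only how many remain. A smaller polynomial loss is unavoidable even with a constant number of objectives. In particular, with two objectives, two instances may need time $T$ where one instance needs $\Omega(T^{5/4})$.

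Section II reviews earlier work. Section III defines the model and analyzes the hold-and-resample algorithm. Section IV derives the upper and lower bounds. Section V examines the role of restarts, and Section VI lists what remains open.

## II. Related Work

### A. Schedules Fixed in Advance

Kao, Ma, Sipser and Yin [2] studied the interleaving of $K$ algorithms in a limited number of memory areas. The optimal deterministic competitive ratio is $\Theta(K)$ for every number of areas, so memory affects only the constant, as in [1]. Luby, Sinclair and Zuckerman [3] gave universal restart schedules. Streeter and Smith [4] treated both restarted and suspended runs, and explicitly left out decisions based on observed behavior.

### B. Adaptive Selection

The EA+RL method [5], online portfolios [6] and bet-and-run strategies [7] all use observed fitness values. When the law of the runs is known, Streeter [8] obtains an optimal policy that only restarts and never resumes a run. The lower bounds below therefore concern families of problems, where the selector knows the family but not the problem.

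### C. Pools and Streams

The closest work is that of Sabato and Hess [9]. They emulate an algorithm that queries elements of a random pool by one that must query an element as it arrives. Their emulator uses rejection sampling until the element to be queried is the one currently available, and that idea is borrowed here. In their model, each element has a single response, and there is no intermediate amount of memory between the pool and the stream.

### D. Checkpoints and Concurrent Sessions

Recursive division of time into blocks is familiar from checkpointing [10], where a computation can be repeated exactly. Here a lost run can only be replaced by an independent one.

The hard problems use two ideas from cryptography. Nested sessions obstruct simulation by rewinding [11], and messages passed between concurrent sessions can reveal a secret that sequential sessions keep [12].

### E. Recording Every Run

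A selector limited to $T$ steps starts at most $T$ runs. One instance can emulate it by recording $T$ iterations of each run as soon as that run is requested, which takes $T^2$ iterations. This is the base case of the algorithm below.

## III. General Hold-and-Resample Algorithm

A *problem* assigns to each objective $O$ a probability law $P_O$ on infinite sequences of *observations* from a countable set. A *run* on $O$ is an independent sample from $P_O$, and each iteration shows its next observation. Observations may be, for example, current objective values. Some of them signal that a target optimum is found.

A *selector with $m$ instances* works in steps. In each step it picks an instance and does one of two things:

- it makes the next iteration of the run in that instance;
- it discards that run, if there is one, and makes the first iteration of a new run on an objective of its choice.

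The choice, and the decision to halt, may depend on random bits and on all earlier observations. The *running time* is the number of iterations until a target optimum is found. Storing observations and computing with them is free, but a discarded run cannot be restored.

The difficulty in emulating a selector is that the length of a run is not known when it starts. Recording every run at full length is too expensive. The algorithm therefore first finds out where a long run is needed. It then samples that part of the execution again, this time holding the run in a spare instance.

Fix $m\ge2$ and an integer $B\ge2$. For the recursion, a selector may also have *tapes*. These are fixed sequences, and a step may read the next symbol of a tape instead of making an iteration. The *class* of a run is the least $l\ge1$ such that the selector uses at most $B^l$ of its observations.

Let $A$ be a deterministic selector with tapes that makes at most $B^j$ steps. For $j\ge2$, split its steps into *blocks* of length $B^{j-1}$. Given the earlier blocks, the next block is itself a selector $A'$, which treats the earlier runs as tapes. Three notions refer to an execution $E$ of $A'$.

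- A *survivor* is a run that starts in the block and is in memory at its end, provided that $A$ does not halt during the block or at its end. Survivors are ordered by their starting steps.
- Suppose that a run starts at step $t$. At most $m-1$ runs that started earlier in the block are in memory after this step. The *profile* at $t$ gives, for each of them, the word "survivor" if it is one, and its class otherwise. Given the past, there are at most $j^{m-1}$ possible profiles.
- For a profile $\lambda$ and a new run $\rho$, the selector $\mathrm{Trial}(E,t,\lambda,\rho)$ continues $A'$ from step $t$, with $\rho$ as the run started at that step. It treats $\rho$ and all earlier runs as tapes. It *aborts* when $A'$ is about to discard $\rho$, or is about to read observation $B^l+1$ of a run to which $\lambda$ gives class $l$.

The algorithm, called HaR, is shown in Fig. 1. During line 15, the run $\rho$ is *held* in instance $j$. It is advanced, and its observation stored, only when a simulated step needs a new observation from it.

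```
 1: function HaR(j, A)
 2:   if j = 1 then
 3:     simulate A; whenever it starts a run,
          record B iterations of a new run in instance 1
 4:     return the simulated execution
 5:   end if
 6:   while A has not halted do
 7:     A' ← the next block of A
 8:     E ← HaR(j − 1, A')
 9:     for r ← 1 ... m do
10:       if E has at least r survivors then
11:         t ← the step at which the r-th survivor starts
12:         λ ← the profile of E at t
13:         repeat
14:           ρ ← a new run in instance j, on the objective chosen at t
15:           E' ← the steps of E before t,
                     followed by HaR(j − 1, Trial(E, t, λ, ρ))
16:         until the trial did not abort, ρ is a survivor of E',
                     and the profile of E' at t is λ
17:         E ← E'
18:         continue ρ and record it up to iteration B^j
19:       end if
20:     end for
21:     append E to the result
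22:   end while
23:   return the result
24: end function
```

Fig. 1. The hold-and-resample algorithm

### A. Runtime Analysis of HaR

The *cost* of a call is the number of iterations in lines 3 and 18 plus the number of steps simulated in line 3, including recursive calls. A simulated step advances a held run at most once, so the cost bounds the total number of iterations.

In the analysis, each run is identified with its whole sequence, whether or not it has been observed. Only a bounded prefix ever matters, so all distributions may be taken to be discrete.

**Theorem 1.** *Let $A$ be a deterministic selector with $m\ge2$ instances and with tapes, which always halts after $\tau\le B^j$ steps. For every problem and all tape contents, $\mathrm{HaR}(j,A)$ uses $j$ instances, terminates almost surely, and has the following properties.*

1. *The returned runs, with their starting steps, have the same joint law as in an execution of $A$.*
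2. *Each returned run of class $l$ is recorded up to iteration $B^l$ at least. A tape is read only as far as some execution of $A$ reads it.*
3. *The expected cost is at most $c_jB\,\mathbb E[\tau]$, where $c_j=(2m)^j(j!)^{m-1}$.*

*Proof:* The proof is by induction on $j$. For $j=1$, the first two properties are immediate, and the cost is at most $(B+1)\tau\le c_1B\tau$.

Let $j\ge2$. Recursive calls use instances $1,\dots,j-1$, which leaves instance $j$ for $\rho$. Consider one block, and condition on the runs of the earlier blocks. Let $\tau'$ be the number of steps in this block.

*Records.* After round $r$ of line 9, the first $r$ survivors, as far as they exist, are recorded up to $B^j$. Every other run of the block is recorded as far as its class in $A'$ requires, or is a survivor that will be treated later.

Indeed, a replacement in line 17 keeps the runs started before $t$. Those already discarded keep their classes, and the others keep their class or survivor status because the profile is unchanged. Runs started after $t$ are covered by the induction hypothesis, and $\rho$ is covered by line 18.

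It follows that a trial never needs an unavailable observation. Earlier survivors are recorded up to $B^j$, the run $\rho$ is held, and the abort rule protects the remaining records. Every simulated step is a step of some execution of $A$. There are at most $m$ survivors, so all are recorded when the block ends. This proves property 2.

*The law.* After line 8, $E$ has the correct law by induction. It suffices to show that each round preserves this law.

Let $F_{t,\lambda}$ be the event that a survivor starts at step $t$ and that the profile at $t$ is $\lambda$. Consider the pairs $(t,\lambda)$ in which $\lambda$ names exactly $r-1$ survivors. Their events partition the event that there are at least $r$ survivors.

Let $p$ be the list of runs started before $t$, and put $q=\Pr[F_{t,\lambda}\mid p]$. By induction, a trial samples the true continuation of $p$ until it aborts. It aborts only when $F_{t,\lambda}$ has become impossible. Hence lines 13–16 sample the continuation of $p$ conditioned on $F_{t,\lambda}$.

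For an execution $\omega\in F_{t,\lambda}$ with past $p$, the probability that $E=\omega$ after the round is therefore

$$\Pr[p]\cdot q\cdot\frac{\Pr[\omega\mid p]}{q}=\Pr[\omega].$$

Executions with fewer than $r$ survivors are left unchanged. This proves property 1.

*The cost.* Line 8 costs at most $c_{j-1}B\,\mathbb E[\tau']$ in expectation.

Let $\ell_t$ be the number of steps of the block during which the run started at $t$ is in memory, with $\ell_t=0$ if no run starts there. At most $m$ runs are in memory at once, so

$$\sum_t\ell_t\le m\tau'.$$

A trial ends no later than $\rho$ is discarded. By induction, its expected cost given $p$ is at most $c_{j-1}B\,\mathbb E[\ell_t\mid p]$.

Each pair $(t,\lambda)$ belongs to one round, and $E$ has the correct law when that round begins. Given $p$, the loop is entered with this pair with probability $q$. If $q>0$, it then makes $1/q$ independent trials in expectation. By Wald's identity these two factors cancel. Thus all trials in the block together have expected cost at most

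$$j^{m-1}c_{j-1}B\sum_t\mathbb E[\ell_t]\le mj^{m-1}c_{j-1}B\,\mathbb E[\tau'].$$

Line 18 is executed at most $m$ times, and only in a block that ends with $\tau'=B^{j-1}$. It therefore costs at most $mB\tau'$.

Summing over the blocks bounds the expected cost by

$$\left(c_{j-1}+mj^{m-1}c_{j-1}+m\right)B\,\mathbb E[\tau]\le2mj^{m-1}c_{j-1}B\,\mathbb E[\tau]=c_jB\,\mathbb E[\tau],$$

where $c_{j-1}\ge m$ and $mj^{m-1}\ge2$ were used. ■

## IV. The Cost of Fewer Instances

Theorem 1 needs a bound on the number of steps. Exponential restarts, as in [1], remove this requirement. The resulting bound is then compared with a lower bound that holds for all selectors.

### A. Upper Bound

**Theorem 2.** *Let $m>s\ge1$. For every selector $A$ with $m$ instances there is a selector with $s$ instances such that, on every problem on which $A$ has expected running time $T<\infty$, its expected running time is at most*

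$$224\,(2m)^s(s!)^{m-1}\,T^{1+1/s}.$$

*It needs to know neither $T$ nor the problem.*

*Proof:* In meta-iteration $i=0,1,\dots$, draw fresh random bits for $A$ and cut it off after $2^i$ steps. Apply $\mathrm{HaR}(s,\cdot)$ with $B=\max\{2,\lceil2^{i/s}\rceil\}$. By Theorem 1, this takes at most $2c_s2^{i(1+1/s)}$ iterations in expectation.

Every observation of the returned execution was shown by a real run. So the meta-iteration finds an optimum with at least the probability that $A$ does so in $2^i$ steps.

Let $k$ be the least integer with $2^k\ge T$. By Markov's inequality, meta-iteration $k+l$ fails with probability at most $2^{-l}$. The meta-iterations are independent, so it is reached with probability at most $2^{-l(l-1)/2}$. The expected running time is at most

$$2c_s2^{k(1+1/s)}\left(1+\sum_{l\ge0}4^l2^{-l(l-1)/2}\right)\le2c_s\cdot4T^{1+1/s}\cdot28.\qquad■$$

### B. Lower Bound

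In the hard problems, a long run is useful only if a guess that it made early is right. The guess can be checked by shorter runs, which make guesses of their own. A run has to stay in memory while its guess is checked.

**Theorem 3.** *Let $s,D,H\ge1$ and $L\ge2$ be integers with $HD\ge L^{s+2}$. There is a finite family of problems with $K=sH+1$ objectives and observations of $O(\log(HDL))$ bits with the following properties.*

1. *One selector with $s+1$ instances has expected running time at most $(4s+3)DL^s$ on every problem of the family.*
2. *Every selector with $s$ instances has expected running time at least $DL^{s+1}/(12s2^s)$ on some problem of the family.*

*Proof:* Put $Q=HD^2$, so that $Q\ge DL^{s+2}$.

*The problems.* Each level $j=0,\dots,s-1$ has $Q$ *cells*, indexed by $\mathbb Z_Q$. A cell $u$ has a hidden value $h_j(u)\in\{1,\dots,L\}$, and the family consists of all choices of these values.

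The cells of each such level are split into $HD$ *groups* of $D$ cells. The level has $H$ extra objectives, and each of them owns $D$ groups. Level $s$ has only the target objective, which owns one group containing the single cell $0$.

A run on an objective of level $j$ shows the following, and nothing else.

- At iteration 1, it shows a uniformly random group of its objective.
- If $j\ge1$, then at iteration $DL^{j-1}$ it *announces* independent uniform $x\in\mathbb Z_Q$ and $a\in\{1,\dots,L\}$. The *helper* of a cell $u$ in its group is the cell $u+x$ of level $j-1$. The run is *good for $u$* if $h_{j-1}(u+x)=a$. A run of level 0 is good for all cells of its group, and is said to announce at iteration $D$.
- At iteration $DL^j$, it *completes*. If $j<s$, it starts to list the cells of its group, one per iteration. For a cell $u$, it shows $h_j(u)$ if it is good for $u$, and a blank otherwise. If $j=s$, it finds the optimum exactly when it is good for cell $0$.

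*The fast selector.* The following procedure obtains $h_j(u)$ with instances $0,\dots,j$.

Restart instance $j$ on the objective that owns $u$ until the group of $u$ appears. If $j\ge1$, continue to the announcement and obtain $h_{j-1}(u+x)$ recursively. If this value differs from $a$, start over. Otherwise, or if $j=0$, continue the run until $h_j(u)$ is shown.

For $j=s$ and $u=0$, the procedure finds the optimum. For $j\ge1$, each attempt succeeds with probability $1/L$. The expected times $t_j$ therefore satisfy $t_0\le3D$ and

$$t_j\le L\left(D+DL^{j-1}+t_{j-1}\right)+DL^j+D\le Lt_{j-1}+4DL^j.$$

Hence $t_s\le(4s+3)DL^s$.

*Selectors with $s$ instances.* Draw the hidden values independently and uniformly. Consider the first

$$C=\left\lfloor\frac{DL^{s+1}}{6s2^s}\right\rfloor$$

iterations, and put $\varepsilon=C/(DL^{s+1})\le1$. Give the selector the whole list of a run at its completion, which can only help it.

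When a run announces, it *touches* the cells of its group and their helpers. At most $C/D$ runs announce, so at most $C$ cells of each level are touched.

When a run completes, it *exposes* all its helpers and the cells for which it is good. Let the history include the selector's random bits, the observations, and the values of exposed cells. Given the history, the unexposed values are independent and uniform.

A *stack* is a sequence of runs $\rho_s,\dots,\rho_j$, of levels $s,\dots,j$, that meets two conditions.

- The runs are all in memory and have announced in this order.
- Write $x_l$ for the shift announced by $\rho_l$, and put $u_s=0$ and $u_{l-1}=u_l+x_l$. Then each $u_l$ with $j\le l\le s$ lies in the group of $\rho_l$.

The stack is *good* if each $\rho_l$ is good for $u_l$. A stack is determined by its set of runs. So at any moment there are at most $2^s$ stacks, counting the empty one.

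For each $j=1,\dots,s$, consider three events.

**(a)** A run $\rho_j$ completes as the last run of a good stack, and the cells $u_{j-1},\dots,u_{s-1}$ were all unexposed just before.

There are at most $C/(DL^j)$ completions on level $j$. A given stack with these cells unexposed is good with probability $L^{-(s-j+1)}$. So (a) has probability at most $2^s\varepsilon$.

**(b)** A run $\rho_j$ announces and thereby becomes the last run of a good stack, in which $u_j,\dots,u_{s-1}$ are unexposed and $u_{j-1}$ was touched earlier.

There are at most $C/(DL^{j-1})$ announcements on level $j$. A given stack $\rho_s,\dots,\rho_{j+1}$ with these cells unexposed is good with probability $L^{-(s-j)}$. The fresh $x$ makes $u_{j-1}$ a touched cell with probability at most $C/Q$. The fresh $a$ equals its value with probability $1/L$. So (b) has probability at most

$$\frac{2^sC^2}{DQL^s}\le2^s\varepsilon^2\le2^s\varepsilon.$$

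**(c)** A run of level $j$ announces, and one of its helpers is the cell $u_{j-1}$ of an already existing stack $\rho_s,\dots,\rho_j$.

For a given announcement and stack, this has probability at most $D/Q$. So (c) has probability at most $2^sC/Q\le2^s\varepsilon$.

The probability that any of these events occurs is at most $3s2^s\varepsilon\le1/2$. It remains to show that finding the optimum implies one of them.

Call a good stack $\rho_s,\dots,\rho_j$ with $j\ge1$ *critical* if it exists just before $\rho_j$ completes, and $u_j,\dots,u_{s-1}$ are unexposed at that moment. The run that finds the optimum forms a critical stack by itself. Choose a critical stack with the least $j$.

If $u_{j-1}$ is also unexposed at that moment, then (a) occurs. Otherwise, let $\rho$ be the first run to expose $u_{j-1}$. It completed before $\rho_j$, and it touched $u_{j-1}$ when it announced. There are three cases.

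- If $\rho$ announced before $\rho_j$, then (b) occurred at the announcement of $\rho_j$.
- If $\rho$ announced after $\rho_j$ and has level $j$, then (c) occurred.
- Otherwise $\rho$ announced after $\rho_j$, has level $j-1$, and is good for $u_{j-1}$. At its completion, it was in memory together with the whole stack. For $j=1$ this needs $s+1$ instances. For $j\ge2$ it makes $\rho_s,\dots,\rho_j,\rho$ a critical stack, against the choice of $j$. So this case is impossible.

Thus, on some problem of the family, the selector needs more than $C$ iterations with probability at least $1/2$. Its expected running time there is at least $(C+1)/2$. ■

### C. Optimal Exponent

Fix $m>s\ge1$, and write $T=(4s+3)DL^s$ in Theorem 3.

Taking $D=1$ and $H=L^{s+2}$ gives $K=O(T^{1+2/s})$ and the lower bound $\Omega(T^{1+1/s})$. Together with Theorem 2, this shows that the worst-case expected running time after reducing $m$ instances to $s$ is

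$$\Theta\left(T^{1+1/s}\right)$$

when the number of objectives is unrestricted. The lower bound asks only for finding the optimum, while HaR reproduces the law of the entire execution. Asking for less than exact emulation therefore cannot improve the exponent.

Taking $H=1$ and $D=L^{s+2}$ gives $K=s+1$ and the lower bound

$$\Omega\left(T^{1+1/(2s+2)}\right).$$

So every additional instance can save a polynomial factor even when the number of objectives is constant.

## V. The Impact of Restarts

The results above rest on two properties of restarts. Dropping one of them removes the loss, and dropping the other makes it much larger.

The first property is that a restart gives an independent run. Suppose instead that a run can be replayed from a stored seed. Then the usual doubling argument applies: whenever a record is exhausted, replay that run to twice the length. A run of which $\ell$ observations are used costs fewer than $4\ell$ iterations, and one instance suffices. The lower bounds thus concern runs that are not reproducible, for example because evaluations are noisy.

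The second property is that changing the objective requires a restart. Call a selector *switching* if it may choose the objective anew in every iteration of a run. The next observation may then depend on all earlier objectives and observations of that run.

**Theorem 4.** *Let $s\ge1$ and $2^n\ge(s+1)^2$. There is a finite family of problems with two objectives on which a switching selector with $s+1$ instances has expected running time $O(s^2n)$. Every switching selector with $s$ instances has expected running time at least $2^{n/2-2}$ on some problem of the family.*

*Proof:* A problem consists of a secret $z\in\{0,1\}^n$ and of *shares* $F(y,i)\in\{0,1\}^n$. Here $y=(y_0,\dots,y_s)$ ranges over tuples of distinct $n$-bit strings and $0\le i\le s$. The shares of every tuple satisfy

$$F(y,0)\oplus\dots\oplus F(y,s)=z.$$

The first iteration of a run shows a uniform $n$-bit *label*. The objectives chosen in the next $(s+1)n$ iterations, read as bits, spell a tuple $y$, and with the last of them the run completes. If $y_0=z$, the run finds the optimum. Otherwise, if the entries of $y$ are distinct and the label equals $y_i$, it shows $F(y,i)$. Nothing else is shown.

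With $s+1$ instances, start $s+1$ runs, and repeat this until their labels are distinct. Each attempt succeeds with probability at least $1/2$. Spell the tuple of labels to each run. This either finds the optimum or yields all shares of the tuple, and hence $z$. One more run then finds the optimum.

For the lower bound, choose the problem uniformly and consider $C=\lfloor2^{n/2-1}\rfloor$ iterations. A *collision* occurs when a new label equals an entry of a tuple spelled by a run that completed earlier.

Suppose that all $s+1$ shares of a tuple are shown without a collision. When the first of the corresponding runs completes, all the others must already have shown their labels. They complete later, so $s+1$ runs are in memory, which is impossible. Hence, before a collision, at most $s$ shares of each tuple are shown. Such shares are uniform and independent of $z$.

Compare this with an experiment in which all shares are independent and uniform, and the optimum is never reported. The two can be coupled to agree until there is a collision or a run completes with $y_0=z$.

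In the second experiment, there are at most $C$ labels and at most $C$ spelled entries, and the transcript is independent of $z$. The two events therefore have probabilities at most $C^22^{-n}$ and $C2^{-n}$, whose sum is at most $1/2$. So, on some problem, the expected running time is at least $(C+1)/2\ge2^{n/2-2}$. ■

Restarting at every switch thus limits how much an instance can be worth. With restarts, a selector with any fixed number of instances can be emulated in polynomial time. Without them, removing a single instance can make the running time exponential.

## VI. Conclusion

The constant-factor saving of memory achieved by SaRA does not extend to adaptive selectors. For fixed $m>s$ and an unrestricted number of objectives, reducing $m$ instances to $s$ costs a factor of $\Theta(T^{1/s})$ in the worst case, and the hold-and-resample algorithm attains it.

Three questions remain open. For a constant number $K\ge s+1$ of objectives, the exponent of this factor is only shown to lie between $1/(2s+2)$ and $1/s$. The constant in Theorem 2 grows exponentially with $m$ when $s\ge2$, and it is not known whether this is necessary. Finally, the hard problems are artificial, and it would be useful to know whether similar gaps occur for standard evolutionary algorithms on natural problems.
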